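\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}[equation]{Theorem}
\newtheorem{proposition}[equation]{Proposition}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem{definition}[equation]{Definition}
\newtheorem{remark}[equation]{Remark}

\def\O{\mathrm{O}}
\def\tO{\widetilde{\mathrm{O}}}
\def\bx{\mathbf x}
\def\by{\mathbf y}
\def\Z{\mathbb Z}
\def\step{\operatorname{step}}

\title{A binary deletion channel that keeps\\ $n^{2/5+\varepsilon}$ digits identifies every long message}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A binary string of length $n$ is sent again and again through a channel that keeps exactly $m$ of its digits, chosen uniformly at random and left in their original order. For which $m$ does the output distribution identify the string? We show that, for every $\varepsilon>0$ and all sufficiently large $n$, taking $m\ge n^{2/5+\varepsilon}$ is enough for every string. The best previously published bounds have order $\sqrt n$.
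\end{abstract}

\section{Introduction}
A \emph{deletion channel} removes digits from a message without saying where they were. If the digits are removed independently, a patient receiver will eventually see the whole message. Graham \cite{Graham} considered a channel that always delivers exactly $m$ of the $n$ digits. Here patience may not help, as two messages can have the same output distribution.

Knowing this distribution amounts to knowing the \emph{$m$-deck} of the message, the multiset of its subsequences of length $m$. The problem of recovering a string from its deck goes back to Kalashnik; see \cite{MMSSS}. Linear bounds on the required $m$ are proved in \cite{MMSSS,Graham}. Scott \cite{Scott} obtained $\O(\sqrt{n\log n})$, Krasikov and Roditty \cite{KR} obtained $\O(\sqrt n)$, and Foster and Krasikov \cite{FK} improved the constant. In the other direction, Dud\'ik and Schulman \cite{DS} showed that $m$ must be at least $\exp(\Omega(\sqrt{\log n}))$. The recent paper \cite{Angal} lists these orders of magnitude as the best known. For independent deletions at a fixed rate, by contrast, quasipolynomially many samples are now known to suffice \cite{BVW}.

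We lower the exponent from $1/2$ to $2/5$. Strings with the same deck turn out to be equal in certain finite groups, built from two random primes. Such an equality forces most local patterns of the strings to occur twice at congruent positions. We then show that this is improbable.

Several ingredients are borrowed. Counting non-periodic patterns in residue classes comes from the work of Robson \cite{Robson} and Chase \cite{Chase} on separating words. Our passage from decks to congruences extends the principle that a small integer polynomial with a high-order zero at $1$ vanishes at other roots of unity \cite{BM}, and it uses modulus-amplifying polynomials \cite{BT}. The groups are iterated homology covers, as in \cite{AGS}. Our markers are a variant of synchronizing sets \cite{KK}. We also use the greedy spanner construction \cite{ADDJS} and the methods of small cancellation theory \cite{LS,MW}.

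\section{The $(m,n)$-deletion channel}

For $\bx\in\{0,1\}^n$ and $m\le n$, write $P(m,\bx)$ for the law of the subsequence of $\bx$ indexed by a uniformly random $m$-element set. We keep the notation of \cite{Graham}.

\begin{definition}
Say that $R(m,n)$ holds if distinct strings $\bx\in\{0,1\}^n$ have distinct laws $P(m,\bx)$, and put $N_m:=\sup\{n:R(m,n)\}$.
\end{definition}

\begin{remark}
The bounds of \cite{Graham} are $2m-1\le N_m\le C^m$. Those of \cite{KR,DS} are $\Omega(m^2)\le N_m\le\exp(\O(\log^2m))$.
\end{remark}

\begin{theorem}\label{main}
For every $\varepsilon>0$ and all sufficiently large $n$, the statement $R(m,n)$ holds whenever $n^{2/5+\varepsilon}\le m\le n$. Consequently $N_m\ge m^{5/2-o(1)}$.
\end{theorem}

The proof occupies the rest of this section. Fix $0<\varepsilon<1/100$; we will obtain the exponent $2/5+8\varepsilon$. Throughout, $n$ is large, implicit constants may depend on $\varepsilon$, and $\tO$ hides powers of $\log n$. Put
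\[
\Lambda=\lceil n^\varepsilon\rceil,\qquad X=n^{2/5}\Lambda^6,\qquad \tau=\lfloor\sqrt X\rfloor,\qquad r=\lceil2/\varepsilon\rceil .
\]
Let $p\in[X,2X]$ and $q\in[\Lambda,2\Lambda]$ be independent uniformly random primes. A nonzero integer of size $n^{\O(1)}$ has $\O(1)$ prime factors in these ranges. It is therefore divisible by $p$ with probability $\tO(1/X)$, and by $q$ with probability $\tO(1/\Lambda)$. We use this without further comment.

\subsection{From decks to finite groups}

A \emph{word} may contain the letters $0,1$ and their inverses; a \emph{string} has no inverses. A \emph{factor} is a contiguous subword. In the free group on $\{0,1\}$, let $\Phi_0$ be the kernel of the homomorphism to $\Z/pq$ that sends both letters to $1$. Let $\Phi_{i+1}$ be generated by the commutators and cubes of $\Phi_i$, and let $G_i$ be the finite quotient of the free group by $\Phi_i$.

A word traces a path from the identity in the Cayley graph of $G_i$. Its \emph{flow} is the signed number of traversals of each edge, modulo $3$. The fundamental group of this graph is $\Phi_i$, so two words are equal in $G_{i+1}$ exactly when their flows in $G_i$ are equal.

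\begin{lemma}\label{transfer}
There is an absolute constant $C$ with the following property. If $\bx,\by\in\{0,1\}^n$, $P(m,\bx)=P(m,\by)$, $i\ge1$ and $m\ge pq(C\log n)^{i+1}$, then $\bx=\by$ in $G_i$.
\end{lemma}

\begin{proof}
Write $u\sim_kv$ if every string of length at most $k$ occurs equally often as a subsequence of $u$ and of $v$. Deleting further digits shows that $\bx\sim_m\by$.

Suppose that $u\sim_kv$ have length $n$, over any finite alphabet. Take a prime $\lambda$ and $s=\O(\log n)$ integer weight functions on the alphabet. Tag each letter with the $s$ total weights of the preceding letters, modulo $\lambda$. We claim that the tagged strings are related by $\sim_{k'}$ whenever $k\ge C'\lambda k'\log n$, for a suitable constant $C'$.

Let $\chi$ be the indicator of $\lambda\Z$. Choose $h_e\in\Z[z]$ of degree less than $2e$ with $h_e\equiv0\pmod{z^e}$ and $h_e\equiv1\pmod{(z-1)^e}$, taking $h_0=0$. On the integers, $\chi_e(z):=h_e(1-z^{\lambda-1})$ is congruent to $\chi$ modulo $\lambda^e$. Thus $\chi=\sum_{e\ge0}(\chi_{e+1}-\chi_e)$ $\lambda$-adically. The term with index $e$ has degree less than $2\lambda(e+1)$ and values divisible by $\lambda^e$.

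The count of a tagged subsequence of length $j\le k'$ is a sum, over occurrences of the untagged subsequence, of a product of $js$ translates of $\chi$ evaluated at prefix weights. Let $E$ be least with $\lambda^E>n^j$. Modulo $\lambda^E$, the product is a polynomial of degree at most $2\lambda(E+js)$ in the prefix weights. Expand these weights as sums over positions, sort the positions and merge repetitions. The result is a fixed linear combination of counts of subsequences of length at most $j+2\lambda(E+js)\le k$. The two tagged counts are therefore congruent modulo $\lambda^E$. They lie in $[0,n^j]$, so they are equal, as claimed.

Apply the claim with constant weight $1$, first for $p$ and then for $q$. This tags each letter with the value in $G_0$ of the preceding prefix. Once the tags lie in $G_j$, the tagged letters are edges of the Cayley graph of $G_j$. There are at most $2n$ flows of preceding prefixes, and some $\O(\log n)$ linear functionals modulo $3$ separate the distinct ones, as a random choice shows. The claim with $\lambda=3$ then supplies tags in $G_{j+1}$. After $i+1$ applications in total, the strings tagged in $G_{i-1}$ are related by $\sim_1$, so their flows agree.
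\end{proof}

\subsection{Markers}

Fix two strings $\bx,\by$ of the same length, at most $n$, and extend them by zeros in both directions. Integer \emph{times} lie between letters, and $w[s,t]$ denotes $w_{s+1}\dots w_t$.

Call a string \emph{periodic} if it has a period at most $\tau$. It is then a factor of $u^\infty$ for a primitive string $u$ (one that is not a proper power) with $|u|\le\tau$. A string with periods $d,d'$ and length at least $d+d'$ has period $\gcd(d,d')$ \cite{FW}. Hence $2\tau$ consecutive letters of a periodic string determine its periodic continuation in both directions. A \emph{run} is a maximal periodic interval of length at least $4\tau$. Distinct runs overlap in fewer than $2\tau$ letters, so their right ends are more than $2\tau$ apart.

Let $\mathcal S$ be a set of strings of length $4\tau$. Call $t$ a \emph{marker} of $w$ if it is the right end of a run, or if $w_{t+1}$ lies in no run and $w[t,t+4\tau]\in\mathcal S$. This depends only on $w[t-4\tau,t+4\tau]$. In any string, a marker in a run is either its right end or less than $2\tau$ from its left end.

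The \emph{context} of a marker $t$ is $w[t-10\tau,t+10\tau]$. The distance to the next marker is its \emph{gap}; we use the same term for the interval between them. A gap $e$ is \emph{admissible} for contexts $c,c'$ if some string has consecutive markers at distance $e$ with these contexts. By gluing along the contexts, any sequence of contexts and admissible gaps spells a string with exactly the prescribed markers between its first and last one.

\begin{lemma}\label{markers}
The set $\mathcal S$ can be chosen so that the following hold in $\bx$ and $\by$.
\begin{enumerate}
\item[(a)] Any $\tau$ consecutive times include $\O(\log n)$ markers.
\item[(b)] If $t'>t+\tau$ and no marker lies strictly between $t$ and $t'$, then $[t+\tau,t']$ lies in a run.
\item[(c)] A context $c$ determines whether its gap is at least $10\tau$, in which case we call $c$ \emph{long}. Otherwise it determines the gap. If $c$ is long, its gap is filled by a prefix of the infinite string $\omega(c)$ obtained from the right half of $c$ by continuing its periodic tail. Write $u(c)$ for a primitive root of this tail.
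\item[(d)] If two gaps $e<e'$ occur between contexts $c,c'$, then $c$ is long, $|u(c)|$ divides $e'-e$, and $e+k|u(c)|$ is admissible for every integer $k\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put each string in $\mathcal S$ independently with probability $C\log n/\tau$. If $w_{t+1}$ lies in no run and $0<t'-t\le\tau$, then $w[t,t+4\tau]\ne w[t',t'+4\tau]$. For large $C$, Chernoff's inequality and a union bound give a choice satisfying (a) for which any $\tau$ consecutive times followed by letters outside runs include a marker. In (b), one of the times $t+1,\dots,t+\tau$ must then be followed by a letter in a run. That run cannot end before $t'$.

For (c), the context of $t$ shows all markers up to $t+6\tau$. If there is none, the next marker is the right end of the run containing $[t+\tau,t+6\tau]$. The context shows this end if it comes before $t+10\tau$.

In (d), $c$ is long by (c), and the left half of $c'$ equals both $\omega(c)[e-10\tau,e]$ and $\omega(c)[e'-10\tau,e']$. The last $2\tau$ letters show that $|u(c)|$ divides $e'-e$. Hence $\omega(c)$ has period $e'-e$, and therefore period $|u(c)|$, from time $e-10\tau$ onwards. Lengthening the gap by whole periods preserves both contexts and creates no marker.
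\end{proof}

Fix such an $\mathcal S$, independently of $p$ and $q$. A context is a \emph{corner} if both its halves are periodic. Its marker is then the right end of the run containing the left half, the context is long, and its whole gap lies in a run. For a corner $c$, define the corner $\bar c$ by continuing the right half of $c$ backwards and the left half forwards. Then $\bar{\bar c}=c$. Also $\bar c\ne c$, since the first letters of their right halves differ.

\subsection{Cancellation}

Fix a level $i\ge1$. None of the bounds below depends on $i$. For primitive $u$ with $|u|\le\tau$, let $\rho(u)$ be the shortest positive power of $u$ that is trivial in $G_i$. Its length is divisible by $pq$. Let $\Gamma$ be the group with generators $0,1$ and all the $\rho(u)$ as relators. It maps onto $G_i$.

For $j\ge i$, call a word \emph{$j$-faithful} if each of its factors that is trivial in $G_j$ is trivial in $\Gamma$. This property passes to factors, to inverses and to larger $j$.

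\begin{lemma}\label{faithful}
\begin{enumerate}
\item[(a)] A product of two $j$-faithful words is $(j+1)$-faithful. Hence a product of $2^k$ such words is $(j+k)$-faithful.
\item[(b)] A periodic string that is trivial in $G_i$ is a power of a relator.
\item[(c)] A factor of $\bx$ or $\by$ with no interior marker is $(i+1)$-faithful.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), it is enough to show that $j$-faithful words $u,v$ that are equal in $G_{j+1}$ are equal in $\Gamma$. They have the same flow in $G_j$ and the same endpoint $g$. The boundary of this flow is $g-1$, so its support contains a path $\Pi$ from $1$ to $g$, which we take to be empty if $g=1$. Assign to each vertex visited by $u$ the value in $\Gamma$ of a prefix that reaches it. By faithfulness this is well defined, and it respects every edge used by $u$. Hence $\Pi=u$ in $\Gamma$. Likewise $\Pi=v$.

For (b), let $f$ be a prefix of $u^\infty$, with $u$ primitive and $d=|u|\le\tau$. Let $v$ be the next $d$ letters of $u^\infty$. Writing $w(z)=\sum_tw_tz^t$, we have
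\[
(1-z^d)f(z)=u(z)-z^{|f|}v(z).
\]
If $f$ is trivial in $G_1$, then $pq$ divides $|f|$ and $f(z)$ vanishes modulo $3$ and $z^{pq}-1$. As $d<pq$, we get $u=v$. By primitivity $f$ is a power of $u$, which gives (b).

Periodic strings are thus $i$-faithful. By Lemma \ref{markers}(b), the factor in (c) is a product of two of them.
\end{proof}

The \emph{state} of a marker $t>0$ of $w\in\{\bx,\by\}$ is the value of $w[0,t]$ in $G_i$. A \emph{forward $\ell$-window} is a list of $\ell$ consecutive positive markers of one string, with times $t_0,\dots,t_{\ell-1}$, contexts $c_j$ and states $g_j$. If all its contexts are corners, it also gives a \emph{reversed} window. This lists the same markers and states in the opposite order, with each context $c$ replaced by $\bar c$.

For long $c$, put $M(c)=|\rho(u(c))|$. For $e\in\Z$, let $\step(c,e)$ be the value in $G_i$ of $\omega(c)[0,e']$, for any $e'\ge10\tau$ congruent to $e$ modulo $M(c)$. For other $c$, put $M(c)=0$ and let $\step(c,e)$ be the value of the string filling its unique gap $e$. In both orientations,
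\begin{equation}\label{step}
g_{j+1}=g_j\step(c_j,t_{j+1}-t_j).
\end{equation}
For a reversed window this holds because each gap lies in a run, along which displacements that are congruent modulo $M(c_j)$ have the same value.

\begin{definition}
The \emph{germ} of a window consists of $g_0$, the contexts $c_j$, and the residues of $t_{j+1}-t_j$ modulo $M(c_j)$.
\end{definition}

A germ determines all the times modulo $pq$. Let $W$ be either a factor of one of our strings, or a word $\bx[0,T]\,\by[0,T]^{-1}$. The markers and windows of $W$ are those strictly inside its one or two factors. Give a window the sign $+1$ if its orientation agrees with the direction in which $W$ reads it, and $-1$ otherwise. The \emph{weight} of a germ is the sum, modulo $3$, of the signs of the windows having that germ.

Call a gap \emph{bad} if it is at least $X/2$ and is within $100\tau$ of a multiple of $p$.

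\begin{lemma}\label{cancel}
There is an absolute constant $C$ with the following property. Suppose that the factors making up $W$ are cut into $L$ nonempty $j$-faithful blocks, none containing a whole bad gap, and that $W$ is trivial in $G_{j+\lceil C\log\log n\rceil}$. Then there is a set $Z$ of $\O(L\log^2n)$ markers such that, for every $\ell$, each germ of nonzero weight belongs to an $\ell$-window of $W$ that contains a marker of $Z$.
\end{lemma}

\begin{proof}
\emph{Step 1: reduction to polygons.}
Let $g=\lceil2\log_2(2n)\rceil+2$ and $j'=j+\lceil\log_2(4g+1)\rceil$. We may assume that $W$ is trivial in $G_{j'+1}$. Take disjoint paths, one for each block, and label each vertex by the value in $G_{j'}$ of the corresponding prefix of its string. We add extra edges, called \emph{links}, between equally labelled vertices. First add $L$ links that join the blocks into the closed walk $W$. Then, as long as two equally labelled vertices are not joined by a walk using at most $g$ links, link them.

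When the blocks are contracted, the links of the second kind form no cycle of length at most $g$. A multigraph with $L$ vertices and at least $2L$ edges has a subgraph of minimum degree at least three, and hence a cycle of length at most $2\log_2L+2$. So there are at most $3L$ links in all, and the cycle space of our graph modulo $3$ has dimension at most $3L$.

Choose a base vertex for each label, and for each vertex $v$ a walk $\sigma_v$ from its base to $v$ using at most $g$ links. For an edge $e$ from $v$ to $v'$, put $\hat e=\sigma_ve\sigma_{v'}^{-1}$. Replacing every edge $e$ of $W$ by $\hat e$ leaves its chain unchanged. If $e$ is a link, then $\hat e$ is closed. If two block edges $e,e'$ lie over the same edge of the Cayley graph of $G_{j'}$, then $\hat e\,\hat e'^{-1}$ is closed. The flow of $W$ in $G_{j'}$ is zero, so its chain is a linear combination of these closed walks. At most $3L$ of them are needed.

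After cancelling backtracks within blocks, each of these walks reads a product of at most $4g+1$ factors of blocks or their inverses. Call it a \emph{polygon}, and call the factors its \emph{sides}. It is trivial in $G_{j'}$, and hence in $\Gamma$ by Lemma \ref{faithful}(a).

\emph{Step 2: shortening the sides.}
Subdivide each side at its first and last marker, if it has any. Between these markers, replace each gap $e\ge X/2$ by its least residue modulo $M(c)$, by deleting relators. The gap is not bad, so this residue lies between $100\tau$ and $M(c)-100\tau$. Markers, contexts and states are preserved. Each remaining part consists of at most $\tau$ letters followed by a periodic string. Delete all relators from the periodic string and halve it, making at most three sides from that part.

A polygon now has $s=\O(\log n)$ sides. Every run lies in a gap extended by $2\tau$ to the left, so for each relator $\rho(u)$,
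\begin{equation}\label{short}
\text{no side contains a factor of $u^\infty$ longer than $|\rho(u)|-90\tau$.}
\end{equation}

\emph{Step 3: the shape of a polygon.}
By van Kampen's lemma \cite[Chapter V]{LS}, the polygon is the boundary of a simply connected planar diagram whose cells are labelled by relators. In a diagram with the fewest cells, no two cells are mirror images across a common edge. Take such a diagram and direct its edges by their letters. It maps to the Cayley graph of $G_i$, sending markers to their states. Each cell is bounded by a directed cycle, which is embedded by Lemma \ref{faithful}(b). A path common to two cells has length less than $2\tau$, as otherwise they would be mirror images.

The diagram is a union of \emph{components}: maximal discs, and \emph{bridges}, which are edges lying on no cell. Call the cut vertices and the endpoints of sides \emph{joints}. The incidences between components and joints form a tree. Let $k$ be the number of joints on a component. A bridge has $k=2$, because sides are directed paths. A single cell has $k\ge2$, by \eqref{short}.

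Consider a disc with at least two cells, and suppress its vertices of degree two other than joints. Adjacent cells have opposite orientations in the plane. So an interior vertex has at least four angles. A boundary vertex that is not a joint lies inside a directed side, so it has an odd number of angles, and thus at least three. Assign the size $\theta=0$ to angles at joints, $\theta=\pi/4$ to other angles next to a boundary edge, and $\theta=\pi/2$ to the rest. Euler's formula gives the Gauss--Bonnet identity
\[
2\pi=\sum_{\text{interior }v}\Big(2\pi-\sum\theta\Big)+\sum_{\text{boundary }v}\Big(\pi-\sum\theta\Big)+\sum_{\text{cells}}\Big(2\pi-\sum(\pi-\theta)\Big).
\]
The vertices contribute at most $k\pi$. A cell with $a\ge5$ angles contributes at most $2\pi-a\pi/2\le-a\pi/10$. A cell with $a\le4$ angles has an interior arc, and by \eqref{short} it has at least two boundary arcs. At least three of its angles are then next to a boundary edge, so it contributes at most $-\pi/4\le-a\pi/16$. The disc therefore has at most $16(k-2)$ angles. In particular, $k\ge3$.

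All leaves of the tree are thus endpoints of sides, so the sum of $(\text{degree}-2)$ over its nodes of degree at least three is at most $s$. Cut the boundary each time it passes through the endpoint of a side, a joint on three or more components, or an unsuppressed vertex of a component with $k\ge3$. (On a single cell, only the joints are unsuppressed.) This makes $\O(s)$ cuts.

Each resulting arc either lies on one cell or is one of the two \emph{rails} of a chain of components with $k=2$. Rails are directed paths. The two rails point the same way along a bridge and opposite ways along a cell. So each chain consists entirely of bridges or entirely of cells.

\emph{Step 4: pairing windows.}
For every cut in every polygon, put into $Z$ the markers within $10\tau$ of it and the nearest marker on either side. Then $|Z|=\O(L\log^2n)$. Let $\gamma$ be a germ none of whose windows meets $Z$. No side ends inside such a window. By Step 1, it is therefore enough to show that the signed occurrences of $\gamma$ cancel within each polygon. Each occurrence lies in one arc, more than $10\tau$ from its ends. A periodic arc has no marker there, so the arc is a rail.

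In a chain of bridges, the other rail carries a window with the same orientation and germ. The boundary reads the two rails in opposite directions, so the signs cancel.

In a chain of cells, each cell contributes at least $90\tau$ letters to each rail, by \eqref{short}. At a joint between two cells, centre their two bi-infinite periodic strings at the joint. These strings differ. Otherwise both rails would be periodic across the two cells, with total length $2|\rho(u)|$, contrary to \eqref{short}. Say they agree for exactly $o$ letters after the joint, where $0\le o<2\tau$. Each rail then has a marker $o$ letters after the joint. The two markers have the same state, and their contexts are corners $c$ and $\bar c$. There are no other markers more than $10\tau$ from the ends of the rails. Corresponding gaps on the two rails add up to the length of the relator between them.

An occurrence of $\gamma$ on one rail thus corresponds to an occurrence with the opposite orientation on the other. The boundary reads both rails forwards or both backwards, so the signs cancel again.
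\end{proof}

The next lemma uses Lemma \ref{cancel} twice: once to make long faithful blocks, and once on those blocks.

\begin{lemma}\label{few}
There is an integer $h=\O(\log\log n)$ with the following property. Let $W=\bx[0,T]\,\by[0,T]^{-1}$ have $K$ markers, where $T\le n$ is fixed. Outside an event of probability $o(1)$, if $W$ is trivial in $G_{i+h}$ then the conclusion of Lemma \ref{cancel} holds with a set $Z$ satisfying
\[
|Z|=\tO\big(1+K/\sqrt X\big)\qquad\text{and}\qquad|Z|=\tO\big(X/\Lambda^{15}\big).
\]
\end{lemma}

\begin{proof}
Number the markers in each of the two prefixes. For each power of two $k$ with $2\le k\le2K$, consider the groups of markers with indices in $(ak,(a+2)k]$, for integers $a\ge0$. Call a group \emph{crowded} if at least $k/4$ of its markers are congruent modulo $p$ to another of its markers. By Markov's inequality this has probability $\tO(k/X)$. Cut each crowded group at the markers whose index is a multiple of $k/2$, and cut each bad gap in the middle.

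At most $\min(K,4n/X)$ gaps are as large as $X/2$, and each is bad with probability $\tO(\tau/X)$. By Markov's inequality again, with probability $1-o(1)$ the number of blocks is
\begin{equation}\label{blocks}
L=\tO\Big(1+\frac KX+\frac\tau X\min\Big(K,\frac nX\Big)\Big).
\end{equation}
Since $K=\tO(n/\tau)$ and $nX^{-3/2}=X/\Lambda^{15}$, this satisfies both of the stated bounds. By Lemma \ref{cancel}, it remains to show that the blocks are $(i+\O(\log\log n))$-faithful.

Let $f$ be a factor of a block, with $K'$ interior markers, and put $k_0=\lceil\log^3n\rceil$. If $K'\le k_0$, then $f$ is $(i+\O(\log k_0))$-faithful by Lemma \ref{faithful}. Otherwise choose a power of two $k$ with $k/2<K'\le k$. The markers of $f$ lie in a group, which is not crowded because $f$ was not cut. So more than $K'/2$ of them have a residue modulo $p$ that is unique in $f$. Each of these gives a forward $1$-window whose germ belongs to no other window of $f$, since $\bar c\ne c$.

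Cut $f$ into $\O(K'/k_0)$ parts with at most $k_0$ markers each. If $f$ were trivial at level $i+\lceil C\log\log n\rceil$, with $C$ large, Lemma \ref{cancel} would put all these markers in a set of size $\O(K'/\log n)$. Hence $f$ is not trivial at that level.
\end{proof}

\subsection{Regular windows}

Windows whose times follow a polynomial pattern can share germs for most primes, and they need separate treatment. Write $\Delta_dt_j=t_{j+d}-t_j$.

\begin{definition}
An $\ell$-window is \emph{regular} if, for some $1\le d\le\ell/(4r)$, its contexts have period $d$ and $\Delta_d^rt=0$. The least such $d$ is its \emph{period}.
\end{definition}

The contexts and times of a regular window have a unique bi-infinite \emph{extension} satisfying the same relations. Its times are integers, of size $n^{\O(1)}$ at indices of size $n^{\O(1)}$.

We will often use the following observation. Suppose that at least $\ell/2$ consecutive terms satisfy two recurrences of order at most $\ell/4$, each given by a product of operators $\Delta_d$. Then the two recurrences extend these terms in the same way. Indeed, applying the second operator to the first extension gives a solution of the first recurrence with at least $\ell/4$ consecutive zeros. The observation also holds modulo any integer.

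A \emph{segment} is a maximal set of consecutive regular forward $\ell$-windows in $\bx$ or $\by$. Its windows share an extension and a period $d$. By the observation, windows in distinct segments of one string are more than $\ell/2$ indices apart. Call a segment \emph{linear} if $\Delta_d^2\Delta_1t=0$, and \emph{wide} if $d>\ell/(4r\Lambda)$. If its contexts are corners, it can be reversed, and this preserves the period and linearity. An \emph{oriented segment} is a segment or its reversal.

Equation \eqref{step} defines states, and hence germs, for all the windows of the extension of an oriented segment. If two extensions share a germ, their contexts agree everywhere after alignment. So do their gaps modulo $M(c)$, by the observation applied to each class of indices modulo the greatest common divisor of their periods. Shifting by one index therefore defines a permutation $S$ of the set of all these germs.

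\begin{lemma}\label{smallprime}
Fix a window with times at most $n$. With probability $1-o(1)$, the prime $q$ has the following properties.
\begin{enumerate}
\item[(a)] If the window is irregular, no $\delta\le\ell/(4r)$ is a period both of its contexts and of its times modulo $q$.
\item[(b)] If it is regular with period $d$, and its extension has $\delta$-periodic contexts and satisfies $\Delta_\delta^rt\equiv0\pmod q$, then $d$ divides $\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that more than $3r\log_2n$ primes $q$ violate (a), with periods $\delta_q$. For any $r$ of them, the values of $(\prod\Delta_{\delta_q})t$ are divisible by all $r$ primes and are at most $2^rn<\Lambda^r$ in size. So they vanish. By the observation, one extension of $t$ satisfies all these recurrences. The roots of its minimal polynomial are roots of unity of multiplicity at most $r$, and the order of each root divides all but fewer than $r$ of the $\delta_q$.

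Let $d$ be the least common multiple of these orders. A divisor of $d$ that is at most $n^2$ is a product of at most $2\log_2n$ coprime prime powers, each dividing one of the orders. It therefore divides some $\delta_q$, and so is at most $n$. The prime factors of $d$ are at most $n$, so if $d>n$ it would have a divisor in $(n,n^2]$. Hence $d$ itself divides some $\delta_q$. Then $\Delta_{\delta_q}^rt=0$ and the window is regular, a contradiction.

If (b) fails, then $\gcd(d,\delta)$ divides $d/\lambda$ for a prime $\lambda\mid d$. The contexts have period $d/\lambda$, and taking a polynomial greatest common divisor modulo $q$ gives $\Delta_{d/\lambda}^rt\equiv0\pmod q$. By the minimality of $d$, this sequence has a nonzero value in the window. There are $\O(\log n)$ choices of $\lambda$, and each allows $\O(1)$ primes $q$.
\end{proof}

\subsection{Separating two strings}

\begin{proposition}\label{separate}
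For every $\eta>0$ there is a constant $C=C(\varepsilon,\eta)$ such that, for large $n$, any two distinct strings of the same length at most $n$ are equal in $G_{\lceil C\log\log n\rceil}$ with probability at most $\eta$.
\end{proposition}

\begin{proof}
We prove this for lengths at most $\min(n,\Lambda^{b/2})$, by induction on $b\le\lceil2/\varepsilon\rceil$ and for all $\eta$ at once. The case $b=0$ holds in $G_1$. For the inductive step, cancel the common prefix of $\bx$ and $\by$, so that $x_1\ne y_1$.

\emph{Choosing a prefix.}
A window is \emph{before} $T$ if all its times are less than $T$. A segment is \emph{finished} at $T$ if all its windows are before $T$. In each string, at most one unfinished segment has a window before $T$. For powers $\ell$ and $\Lambda^v$ of $\Lambda$ in $[1,n]$, define the following counts, using the forward $\ell$-windows of both strings.
\begin{itemize}
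\item $I_\ell(T)$ is the largest number of disjoint irregular windows before $T$.
\item $H_\ell(T)$ is the number of windows before $T$ in wide nonlinear segments.
\item $a_{\ell,v}(T)$ is the number of wide linear segments that are finished at $T$ and have at least $\ell\Lambda^v$ windows.
\end{itemize}
These $\O(1)$ counts are nondecreasing in $T$ and at most $2n$. So there is a constant $J$ such that, along any nondecreasing sequence of times, fewer than $J$ steps take some count to more than $\Lambda$ times its previous value.

For $0\le k\le J$, put $\eta_k=5^{k-J}\eta$ and $i_k=i_0+kh$. Here $h$ comes from Lemma \ref{few}, and $i_0\ge1$ is the level that the inductive hypothesis provides for $\eta_0$. Suppose that $\bx=\by$ in $G_{i_J}$ with probability greater than $\eta$. Let $T_k\ge1$ be least such that
\[
\Pr\big(\bx[0,T_k]=\by[0,T_k]\text{ in }G_{i_k}\big)>\eta_k .
\]
These times exist, and $T_0\le\dots\le T_J$. Choose $k$ such that every count at $T:=T_{k+1}$ is at most $\Lambda$ times its value at $T^-:=T_k$. Use the level $i=i_k$ for states and germs. By the minimality of $T^-$ and $T$,
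\begin{equation}\label{early}
\Pr\big(\bx[0,t]=\by[0,t]\text{ in }G_i\big)\le\eta_k\quad(1\le t<T^-),\qquad\text{and}\qquad x_T\ne y_T .
\end{equation}

Put $W=\bx[0,T]\,\by[0,T]^{-1}$, $K=I_1(T)$ and $F=X/\Lambda^{13}$. We will show that $W$ is trivial in $G_{i+h}$ with probability at most $4\eta_k+o(1)$, contradicting the choice of $T$. The division into cases below does not depend on the values of $p$ and $q$.

Except in the first case, we choose a fixed set of forward windows, called \emph{tests}, each of which fails with probability at most $2\eta_k+o(1)$. By Markov's inequality, at least half of them succeed with probability at least $1-4\eta_k-o(1)$. It is then enough to check that so many successes are incompatible with the conclusion of Lemma \ref{few}.

\medskip\noindent\emph{Case 1: $K\le\Lambda^2$.}
The markers cut the two prefixes into $K+2$ parts, each periodic after its first $\tau$ letters. Multiply $\sum_{t=1}^T(x_t-y_t)z^t$ by $1-z^d$ for each of these periods $d$. The product is supported within $\O((K+1)\tau)$ of the ends of the parts, so it has $\O(\Lambda^4\tau)$ terms. Its coefficient of $z$ is $\pm1$. If $W$ is trivial in $G_1$, the product vanishes modulo $3$ and $z^p-1$, so another exponent is congruent to $1$ modulo $p$. This has probability $\tO(\Lambda^4\tau/X)=o(1)$.

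\medskip\noindent\emph{Case 2: $\Lambda^2<K\le F\Lambda^{12}$, or $F\le I_\ell(T)\le F\Lambda^{12}$ for some $\ell$.}
In the first situation take $\ell=1$. In both, $\ell=\tO(X/\Lambda^2)$, because $K=\tO(X^2/\Lambda^{15})$. Also, Lemma \ref{few} gives $|Z|=o(I_\ell(T)/\Lambda)$.

Take $I_\ell(T^-)\ge I_\ell(T)/\Lambda$ disjoint irregular windows before $T^-$ as the tests. A test succeeds if no other window of $W$ has its germ. It must then meet $Z$, so half of the tests cannot succeed. There are three ways in which another window might share the germ of a test.

First, it might begin at the same time. Since $\bar c\ne c$, it then lies in the other string. This has probability at most $\eta_k$, by \eqref{early}.

Second, it might be regular, with some period $d\le\ell/(4r)$. The test then has $d$-periodic contexts and satisfies $\Delta_d^rt\equiv0\pmod p$, although $\Delta_d^rt\ne0$. Summing over $d$ gives probability $\tO(\ell/X)=o(1)$.

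Third, it might be irregular and begin at a different time. Fix $q$ as in Lemma \ref{smallprime}(a). In a given string and orientation, windows that agree with the test in contexts and in times modulo $q$ are more than $\ell/(4r)$ indices apart. The indices of the irregular windows are covered by $I_\ell(T)$ intervals of length $2\ell$. So there are only $\O(I_\ell(T))=\O(X/\Lambda)$ possibilities. The probability that one of them has the right first time modulo $p$ is $o(1)$.

\medskip\noindent\emph{Preparation for the remaining cases.}
If neither case applies, then $I_1(T)>F\Lambda^{12}$, while $I_\ell(T)\le2\Lambda<F$ for the largest $\ell$. Hence there is an $\ell$ with
\[
I_{\ell/\Lambda}(T)>F\Lambda^{12}\qquad\text{and}\qquad I_\ell(T)<F .
\]
Fix this $\ell$. There are $\O(F\ell)$ irregular windows before $T$, and only $\O(F)$ segments have a window before $T$. We consider only these segments, and identify each oriented segment $B$ with the interval of indices of its windows before $T$. Let $\nu(\gamma)$ be the weight of $\gamma$ when only regular windows are counted. The conclusion of Lemma \ref{few} implies that
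\begin{equation}\label{support}
\nu(\gamma)\ne0\quad\text{for only }\O(F\ell)\text{ germs }\gamma .
\end{equation}

Take more than $F\Lambda^{12}$ disjoint irregular $(\ell/\Lambda)$-windows before $T$. All but $\O(F\Lambda)$ of them are initial parts of regular $\ell$-windows before $T$. The segments of these must be wide, or the initial parts would be regular too. A segment containing $s$ of them has at least $(s-1)\ell/\Lambda$ windows before $T$. Thus the wide segments have at least $2F\Lambda^{10}\ell$ windows before $T$ in total.

For a regular test of period $d$, we always fix $q$ as in Lemma \ref{smallprime}(b) and then take probabilities over $p$. Suppose that a window in the extension of an oriented segment agrees with the test in contexts and in times modulo $q$. Then the two extensions agree in the same sense. So the indices of all such windows in that extension lie in one class modulo $d$, which we call the \emph{matching class}. It does not depend on $p$.

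\medskip\noindent\emph{Case 3: $H_\ell(T)\ge F\Lambda^{10}\ell$.}
The tests are the windows counted by $H_\ell(T^-)$, of which there are at least $F\Lambda^9\ell$. A test succeeds if no other regular window of $W$ has its germ. By \eqref{support}, half of the tests cannot succeed. Windows that begin at the same time as a given test again account for probability at most $\eta_k$.

Write the extended times of the test as $t_{s+zd}=\varphi_s(z)$ for $0\le s\le d$, with integer-valued polynomials $\varphi_s$ of degree less than $r$. Call a window a \emph{translate} if its extended times are $\varphi_s(z+\xi)$ for some real $\xi$. In a matching class, either all windows are translates or none is.

Suppose that none is. We claim that only $\O(1)$ primes $p$ allow a window in this class to share the germ of the test. If the extension is not annihilated by $\Delta_d^r$, then $p$ must divide a fixed nonzero value of this difference. Otherwise it is given by polynomials $\psi_s$, and a common germ gives an integer $c$ with $\psi_s(z+c)\equiv\varphi_s(z)\pmod p$ for all $s$. All coefficients have numerators and denominators of size $n^{\O(1)}$. Apart from $\O(1)$ primes, the congruence forces $\psi_0$ and the nonconstant polynomial $\varphi_0$ to have the same leading term, nonzero modulo $p$. The next coefficient gives $c\equiv-\xi\pmod p$ for a fixed rational $\xi$, again with numerator and denominator of size $n^{\O(1)}$. Then $p$ divides every coefficient of every $\psi_s(z-\xi)-\varphi_s(z)$, and one of these is nonzero. This proves the claim, so such classes account for probability $\tO(F/X)=o(1)$.

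Next we show that the matching classes contain only $\O(n^{1/3})$ translates that are windows of $W$. For each one, let $U$ be the time interval spanned by its first $rd+1$ markers. In a given string and orientation these translates are at least $d$ indices apart, so each time lies in $\O(1)$ of the intervals $U$. In particular, $\O(n^{1/3})$ of the intervals are longer than $n^{2/3}$.

The values $\varphi_0(\xi),\dots,\varphi_0(\xi+r)$ are monotone and span $U$. By Lagrange interpolation, $\varphi_0$ varies by $\O(|U|)$ on $[\xi-1,\xi+r+1]$. Translates with $\xi$ in a common unit interval therefore have intervals $U$ of comparable length, within $\O(|U|)$ of one another. So there are $\O(1)$ of them. Since the test is nonlinear, some $\varphi_{s+1}-\varphi_s$ has degree at least two, with leading coefficient at least $1/r!$ in size. If $|U|\le n^{2/3}$, its value at $\xi$ is at most $n^{2/3}$ in size, so $\xi$ is within $\O(n^{1/3})$ of one of its complex roots. The bound follows.

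Translates that begin at a different time from the test thus account for probability $\tO(n^{1/3}/X)=o(1)$.

\medskip\noindent\emph{Case 4: the wide linear segments have at least $F\Lambda^{10}\ell$ windows before $T$.}
We choose a number $\mu\ge\ell$ and some wide linear segments, as follows.
\begin{enumerate}
\item[(i)] If $\Lambda^va_{\ell,v}(T)\ge F\Lambda^5$ for some $v$, take the least such $v$. It is positive, since there are $\O(F)$ segments. Put $\mu=\ell\Lambda^{v-1}$ and choose the segments counted by $a_{\ell,v}(T^-)$.
\item[(ii)] Otherwise, the wide linear segments finished at $T$ have $\O(F\Lambda^6\ell)$ windows in total. Some unfinished one therefore has at least $F\Lambda^9\ell$ windows before $T$. Choose it alone, and put $\mu=\lceil F\Lambda^7\rceil\ell$.
\end{enumerate}
Each chosen segment $A$ has $|A|\ge\Lambda\mu$, and at least $F\Lambda^3\ell/\mu$ segments are chosen. Grouping segments by size, and using the minimality of $v$ in (i), we get
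\begin{equation}\label{ends}
\sum_{B\text{ wide and linear}}\min(|B|,\mu)=\O(F\Lambda^7\ell).
\end{equation}

For a chosen $A$ of period $d$, put $D=\pm d\lfloor\mu/d\rfloor$. By linearity, $\Delta_d^2t$ is constant. We pick the sign so that $\Delta_dt_{j+D}\ge\Delta_dt_j$ for all $j$. The tests are the windows $j\in A$ with $j+D\notin A$. There are $|D|\ge\mu/2$ of them in $A$.

In (ii), discard each test whose times and contexts are exactly those of a window in the other string. Such a window cannot lie in an unfinished segment. If it did, the two segments would have the same extension and would both reach time $T$, giving $x_T=y_T$, contrary to \eqref{early}. So only $\O(F\Lambda^6\ell)$ tests are discarded. In both (i) and (ii), at least $F\Lambda^3\ell/2$ tests remain.

Fix a test $j\in A$ with germ $\gamma$. Write $\gamma^B_s$ for the germ at index $s$ in the extension of an oriented segment $B$. Then
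\begin{equation}\label{difference}
\nu(\gamma)-\nu(S^D\gamma)=\sum_B\operatorname{sign}(B)\sum_{s:\,\gamma^B_s=\gamma}\big(\mathbf 1_{s\in B}-\mathbf 1_{s+D\in B}\big).
\end{equation}
If $\gamma$ occurs in the extension of $B$, that extension has $d$-periodic contexts and satisfies $\Delta_d^2\Delta_1t\equiv0\pmod p$. Outside an event of probability $\tO(F/X)$, this is an equality for every such $B$. Its period is then at most $d$, and is a multiple of $d$ by Lemma \ref{smallprime}(b). So $B$ is wide and linear, with period $d$.

By \eqref{ends}, the matching classes of such segments contain only $\O(F+F\Lambda^7\ell/d)=\O(F\Lambda^8)$ pairs $(B,s)$ with $\mathbf 1_{s\in B}\ne\mathbf 1_{s+D\in B}$. Outside a further event of probability $\tO(F\Lambda^8/X)=o(1)$, every nonzero term of \eqref{difference} therefore comes from a window with exactly the times and contexts of the test.

If such a term has $s\in B$, it is a forward window, so it is the test itself or lies in the other string. If it has $s+D\in B$, then a window of $W$ has the times and contexts found at index $j+D$ in the extension of $A$. That window is forward, because $\Delta_dt_{j+D}>0$. So there are at most four terms. Relative to the sign of $A$, they are
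\[
\begin{array}{l|cc}
&\text{same string}&\text{other string}\\\hline
s\in B&+1&-1\\
s+D\in B&-1&+1
\end{array}
\]
The upper left term is always present. Say that the test succeeds if the exceptional events above do not occur and both negative terms are absent. Then \eqref{difference} is $\pm1$ or $\pm2$, which is nonzero modulo $3$.

The upper right term is present with probability at most $\eta_k$ in (i), by \eqref{early}, and never in (ii).

For the lower left term, suppose that a window $w$ before $T$ in the same string has the times and contexts found at index $j+D$. Consider the gaps of the extension between indices $j$ and $j+D$. In each class modulo $d$, they form part of an arithmetic progression from a gap of the test to a gap of $w$, and the test contains two consecutive terms of this progression. By Lemma \ref{markers}(d), they are all admissible. So they spell a string $f'$, of the same length as the factor $f$ between the first markers of the test and of $w$. If the term is present, then $f=f'$ in $G_i$.

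As strings, $f\ne f'$. Otherwise, since the contexts at both ends agree, the actual markers between the test and $w$ would be those of the extension, and $j+D$ would belong to $A$. Moreover, the durations $\Delta_dt_{j+zd}$ are linear in $z$ and positive throughout $A$, and $|A|\ge\Lambda|D|$. Hence $|f|=\O(T/\Lambda)$, which is at most $\Lambda^{(b-1)/2}$. The pair $f,f'$ does not depend on $p$ or $q$. By the inductive hypothesis, this term is present with probability at most $\eta_0\le\eta_k$. So each test fails with probability at most $2\eta_k+o(1)$.

For each successful test, $\nu$ is nonzero at $\gamma$ or at $S^D\gamma$. Successful tests whose germs lie in one orbit of $S$ have the same period, and so the same $|D|$. Two of them cannot have both the same germ and the same $D$, as one would then give an excluded term in \eqref{difference} for the other. Each germ therefore serves at most four successful tests. By \eqref{support}, half of the tests cannot succeed. This completes the last case, and the induction.
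\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $\bx\ne\by$ have length $n$. By Proposition \ref{separate} with $\eta=1/2$, there are primes $p,q$ for which they differ in some $G_i$ with $i=\O(\log\log n)$. For large $n$,
\[
pq(C\log n)^{i+1}\le4X\Lambda\,n^{o(1)}\le n^{2/5+8\varepsilon}.
\]
By Lemma \ref{transfer}, $P(m,\bx)\ne P(m,\by)$ whenever $n^{2/5+8\varepsilon}\le m\le n$. Since $\varepsilon$ can be arbitrarily small, the theorem follows.
\end{proof}

\section{Conclusions}
Together with the construction of \cite{DS}, Theorem \ref{main} gives
\[
m^{5/2-o(1)}\le N_m\le\exp(\O(\log^2m)).
\]
The exponent $5/2$ comes from \eqref{blocks}. The proof needs both $n/(\tau X)$ and $n\tau/X^2$ to be smaller than $X$, and these balance at $\tau=\sqrt X$.

We conjecture that $N_m$ grows faster than every power of $m$.

\end{document}
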